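# Exact Partial Correlation Network Estimation in Subquadratic Time by a Semismooth Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Lee and Won proposed a damped semismooth Newton method for the ACCORD estimator of a partial correlation network. Their convergence theorem needs a rank condition that fails for small penalties, and it does not bound the number of iterations. With $p$ variables, each iteration costs at least $p^2$ operations. We remove these three limitations for Gaussian data with any well-conditioned covariance, without assuming sparsity. With high probability, a regularized semismooth Newton method returns the exact estimator after polylogarithmically many steps per row, for penalties down to any fixed inverse power of $p$. When the sample size $n$ is small relative to $p$, the whole network is obtained with fewer operations than the sample covariance matrix has entries. The cost is $O(p^{1.62})$ for a fixed penalty and $n=p^{o(1)}$. For polylogarithmic $n$ it is $p^{2-\Omega(1/\log\log p)}$ over the entire range of penalties. For arbitrary data, a truly subquadratic algorithm would refute the strong exponential time hypothesis.

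## 1 Introduction

In a partial correlation network, two variables are joined when they remain correlated after the linear effect of all other variables is removed. The edges are thus the nonzero off-diagonal entries of the precision matrix. In multi-omics studies this matrix is estimated from a few hundred observations of several hundred thousand variables, so the dependence of the computation on $p$ is decisive.

The ACCORD estimator [18] was designed for this setting. For data $X\in\mathbb R^{n\times p}$ and $S=X^TX/n$, it solves

$$\min_{\Omega\in\mathbb R^{p\times p}}\ -\log\det\Omega_D+\tfrac12\operatorname{tr}(\Omega^T\Omega S)+\lambda\|\Omega_{-D}\|_1, \tag{1}$$

where $\Omega_D$ and $\Omega_{-D}$ are the diagonal and off-diagonal parts of $\Omega$.

Kim, Lee and Won [17] split (1) by rows and apply a damped semismooth Newton method to the Karush–Kuhn–Tucker (KKT) condition of each row. Their Theorem 3.8 gives global convergence with a locally quadratic rate. It assumes strict complementarity and linear independence of the columns of $X$ on the support of the solution. Three questions remain.

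- The theorem does not say how many iterations precede the quadratic phase.
- Its rank condition fails for small $\lambda$ (Proposition 4.1). The experiments in [17, Section 4.2] show the method falling back on proximal gradient steps for small penalties.
- Every iteration updates a dense dual vector for each row, at a total cost of at least $p^2$.

This paper answers these questions under the Gaussian sampling model. We first determine how many coordinates of a solution lie near the threshold, and deduce an error bound that remains useful when the active submatrix is square. This yields a Newton method that terminates exactly after polylogarithmically many sparse steps. We then show that the only expensive part of a step, finding the coordinates that cross the threshold, can be done for all rows together by a fast correlation search. The main result is Theorem 3.4. All proofs are in the Appendix.

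## 2 A local semismooth Newton method with exact termination

### 2.1 Rescaled KKT condition

Fix constants $\kappa,R\ge1$. The method has one tuning parameter, $K=\lceil(\log p)^C\rceil$, where $C=C(\kappa,R)$ is large. Throughout, $p$ is sufficiently large.

**Assumption 2.1.** The rows of $X$ are independent $N(0,\Sigma)$ vectors with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Moreover $K^{20}\le n\le p/2$ and $p^{-R}\le\lambda\le p$.

We write $a\lesssim b$ if $a\le(\log p)^{C'}b$ for a constant $C'$ that does not depend on $C$, and $a\approx b$ if $a\lesssim b\lesssim a$. The symbol $\tilde O(b)$ denotes a term of norm $\lesssim b$. The letter $L$ denotes a sufficiently large integer with $L\lesssim1$, and $C_0$ denotes a constant depending only on $\kappa$. Both may change between statements. We choose $C$ last, so that $K^{1/10}$ exceeds each of the finitely many hidden factors. "With high probability" (w.h.p.) means with probability at least $1-p^{-R'}$ for any prescribed constant $R'$, on which hidden constants may depend.

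By row separability [17], it suffices to describe the first row $\omega$. Put

$$Z=X/\sqrt n,\qquad \nu=\min\{1,n\lambda^2\},\qquad \mu=\lambda/\sqrt\nu=\max\{\lambda,n^{-1/2}\}.$$

Then $w=\sqrt\nu\,\omega$ minimizes $\|Zw\|^2/(2\nu)+h(w)$, where $h(w)=\sum_jh_j(w_j)=-\log w_1+\mu\|w_{-1}\|_1$. The KKT condition is

$$d+Z^Tu=0,\qquad \nu u-Zw=0,\qquad d\in\partial h(w). \tag{2}$$

We write $x=(w,u)$ and $z=w+d$, and mark the solution with a star. For $j\ge2$, define the *margin* $m_j=\big||z_j^*|-\mu\big|$ and the sign $\sigma_j=\operatorname{sign}z_j^*$. Let

$$\mathcal A^*=\{j\ge2:|z_j^*|>\mu\},\qquad \mathcal I^*=\{2,\dots,p\}\setminus\mathcal A^*,\qquad s=|\mathcal A^*|.$$

Sets named $J$ are subsets of $\{2,\dots,p\}$, and $Z_J$ is the corresponding column submatrix. The vector $(\sigma v)^-$ has entries $\max\{-\sigma_jv_j,0\}$. Assumption 2.1 is in force in Sections 2 and 3.

### 2.2 Regularity of the solution

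**Proposition 2.2.** *Almost surely the solution is unique, all margins are positive, and $s\le n$. With high probability:*

*(a) $w_1^*\approx\|w^*\|\approx\|u^*\|\approx1$ and $\nu\|u^*\|^2\le1$. Also $(4\kappa)^{-1}\le\|Z_j\|^2\le4\kappa$ for all $j$, and $\|Z_J\|^2\le C_0(1+|J|\log(ep/|J|)/n)$ for all $J$.*

*(b) $n-s\lesssim\nu n+1$ and $\nu n\lesssim n-s+1$.*

*(c) For $0<a\le1/L$, we have $\#\{j:m_j\le a/\sqrt n\}\lesssim an+1$. Also $\min_jm_j\ge p^{-O(1)}$.*

*(d) If $s\ge n/2$ and $1\le k\le n/L$, then each of $\mathcal A^*$ and $\mathcal I^*$ contains $k$ indices with $m_j\lesssim kn^{-3/2}$.*

For small $\nu$, part (b) makes $Z_{\mathcal A^*}$ nearly square, so we cannot count on it being well conditioned. The next lemma says instead that its near-null vectors are spread over many coordinates and take both signs.

**Lemma 2.3.** *Put $\varepsilon_k=\nu+k/n$. With high probability, the following hold for all integers $k\ge1$, all $|J|\le k$, all $v$ supported on $\mathcal A^*\cup J$, and all $q\in\mathbb R^n$.*

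*(a) $\|v_J\|^2\lesssim\varepsilon_k\|v\|^2+\|Zv\|^2/\varepsilon_k$ and $\|Z_J^Tq\|^2\lesssim\varepsilon_k\|q\|^2+\|Z_{\mathcal A^*\setminus J}^Tq\|^2/\varepsilon_k$.*

*(b) Let $L\varepsilon_kn\le k'\le n/L$. Let $N_A$ and $N_I$ consist of the $k'$ indices of smallest margin in $\mathcal A^*$ and $\mathcal I^*$, respectively. Then*

$$\frac{k'}n\|v\|^2\lesssim\frac{\|(\sigma v)^-_{N_A}\|_1^2}{k'}+\frac{\|Zv\|^2}{\varepsilon_k},\qquad \frac{k'}n\|q\|^2\lesssim\frac{\|(\sigma Z^Tq)^-_{N_I}\|_1^2}{k'}+\frac{\|Z^T_{\mathcal A^*\setminus J}q\|^2}{\varepsilon_k}.$$

*(c) If $Lk\le\nu n$, then $\nu\|v\|\lesssim\|Zv\|$.*

*(d) The smallest singular value of $Z_{\mathcal A^*}$ is at least $p^{-O(1)}$.*

For a scale $\delta\in(0,1)$, set

$$\varepsilon=\nu+\delta,\qquad D=\varepsilon I+e_1e_1^T,\qquad \|(v,q)\|_\delta^2=v^TDv+\varepsilon\|q\|^2 .$$

For a triple $(w,u,d)$ with residuals $r=d+Z^Tu$ and $r'=\nu u-Zw$, define

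$$\mathrm{gap}=\langle w-w^*,d-d^*\rangle+\nu\|u-u^*\|^2=\langle w-w^*,r\rangle+\langle u-u^*,r'\rangle. \tag{3}$$

**Proposition 2.4 (Error bound).** *With high probability, the following holds for all $L/n\le\delta\le1/L$. If $d\in\partial h(w)$, $\mathrm{gap}\le\delta^3$ and $\|r_{-1}\|^2+\|r'\|^2\le\varepsilon\delta^3$, then $\|x-x^*\|_\delta^2\lesssim\delta^3$.*

### 2.3 Newton steps with a frozen Jacobian

Let $\eta=K^{-3}$ and $\gamma=K^{-16}$. A *stage* at scale $\delta$ starts from a center $(w^c,u^c,d^c)$ and sets $\mathcal A=\{j\ge2:|z_j^c|>\mu\}$. As in the proximal method of multipliers [21], it regularizes the linear part of (2):

$$d+Z^Tu+\eta D(w-w^c)=0,\qquad \nu u-Zw+\eta\varepsilon(u-u^c)=0. \tag{4}$$

Write the remaining condition as $w_j=\operatorname{prox}_{\gamma_jh_j}(w_j+\gamma_jd_j)$, with $\gamma_j=1/\gamma$ on $\mathcal A$ and $\gamma_j=\gamma$ elsewhere. We take full Newton steps on this semismooth system, with the derivative of the proximal map frozen at $1$ on $\mathcal A$ and at $0$ elsewhere. The next iterate is then the solution of (4) with

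$$d_j^{t+1}=\operatorname{proj}_{[-\mu,\mu]}(d_j^t+\gamma w_j^t)\ \ (j\in\mathcal A),\qquad w_j^{t+1}=\operatorname{prox}_{\gamma h_j}(w_j^t+\gamma d_j^t)\ \ (j\notin\mathcal A). \tag{5}$$

The initial iterate solves (4) with $d_j^0=\mu\operatorname{sign}z_j^c$ on $\mathcal A$, $w_1^0=w_1^c$, and $w_j^0=0$ for the other $j\notin\mathcal A$. Each step solves one system with matrix $S_{\mathcal A\mathcal A}/(\nu+\eta\varepsilon)+\eta\varepsilon I$. This matrix is positive definite, so no rank test is needed. The stage returns the average of its first $K^{34}$ iterates.

Call a triple *$\delta$-accurate* if

$$\|x-x^*\|_\delta^2\le\delta^3\qquad\text{and}\qquad\|(z-z^*)_J\|^2\le K^2(\delta+|J|/n)\delta^2\ \text{ for all }J.$$

**Theorem 2.5.** *With high probability, for all $K^2/n\le\delta\le K^{-12}$, a stage with a $\delta$-accurate center returns a $(\delta/2)$-accurate triple. Moreover $|\mathcal A|\le2n$, each $w^t$ has $O(n)$ nonzero entries, and $\|u^t\|\le2\|u^*\|$.*

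### 2.4 Resolving near ties

The method of [17] solves a complementarity problem on the coordinates that lie exactly at the threshold. Our *finishing step* treats a narrow band around the threshold. With $b=4K^4n^{-3/2}$, put

$$\mathcal A'=\{j\ge2:|z_j|>\mu+b\},\qquad \mathcal B=\{j\ge2:\big||z_j|-\mu\big|\le b\}.$$

Restrict $w$ to $\{1\}\cup\mathcal A'\cup\mathcal B$, replace $|w_j|$ by $\operatorname{sign}(z_j)w_j$ on $\mathcal A'$, and eliminate $w_{\mathcal A'}$ by least squares. Run $K^{11}$ steps of the ellipsoid method on the remaining variables, in the box $[1/K,K]\times[-K,K]^{\mathcal B}$. Let $\tilde w$ be the result, and classify the indices in $\mathcal B$ by thresholding $\tilde w-S\tilde w/\nu$ at $\pm\mu$.

This gives a set $\mathcal A$ with signs $\tilde\sigma$. Return the solution, with $w_1>0$ and $w_j=0$ outside $\{1\}\cup\mathcal A$, of

$$w_{\mathcal A}=-S_{\mathcal A\mathcal A}^{-1}(S_{\mathcal A1}w_1+\nu\mu\tilde\sigma),\qquad w_1(S_{11}w_1+S_{1\mathcal A}w_{\mathcal A})=\nu. \tag{6}$$

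**Proposition 2.6.** *With high probability, the following holds for every $\delta$-accurate triple with $K^2/n\le\delta<2K^2/n$. We have $|\mathcal B|<K^5$, and the finishing step returns $w^*$.*

## 3 Globalizing the method at subquadratic cost

### 3.1 Continuation

We globalize by continuation in $\lambda$, a standard device [15, 29] that [17] suggests for further study. At $\lambda=p$, Proposition 2.2(a) shows that the solution is $w=e_1/\|Z_1\|$.

**Proposition 3.1.** *Let $\lambda\le\lambda'\le p$ and $\lambda\ge(1-K^{-58})\lambda'$. With high probability, the solution of (2) for $\lambda'$ is $K^{-12}$-accurate for $\lambda$.*

> **Algorithm 1: Regularized semismooth Newton method with continuation**
>
> For all rows simultaneously:
> 1. Start from the diagonal solution at $\lambda'=p$.
> 2. Set $\lambda'\leftarrow\max\{\lambda,(1-K^{-58})\lambda'\}$, update $\nu$ and $\mu$, and set $\delta\leftarrow K^{-12}$.
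> 3. While $\delta\ge2K^2/n$, run one stage and halve $\delta$.
> 4. Run the finishing step. If $\lambda'>\lambda$, go to 2. Otherwise return $w/\sqrt\nu$.

### 3.2 Sharing the active set search among rows

The dense vector $d$ need not be stored. By (4) and Theorem 2.5, it agrees with $-Z^Tu$ outside a known set of $K^{O(1)}n$ coordinates. To form $\mathcal A$, $\mathcal A'$, $\mathcal B$ or the update (5), it is therefore enough to answer the following *query*: given $u$, list all $j\ge2$ with $|Z_j^Tu|\ge\mu/2$.

All rows follow the same schedule, so their queries arrive in batches of $p$. The queries depend on the data, and we need a separation property that holds uniformly in $u$. Put $\chi(u,v)=\frac2\pi\arcsin\frac{\langle u,v\rangle}{\|u\|\|v\|}$.

**Lemma 3.2.** *Let $n\le p^{1/4}$. There are $c_0,c_1\in(0,1)$, depending only on $\kappa$, such that w.h.p.:*

*(a) If $\|u\|\le2\|u^*\|$ and $|Z_j^Tu|\ge\mu/2$, then $|\chi(u,Z_j)|\ge c_0\max\{\lambda,\sqrt{\log p/n}\}$.*

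*(b) For all $u\ne0$ and $a>0$, at most $n+1+8p^{1-c_1a^2}$ indices satisfy $|\chi(u,Z_j)|>a\sqrt{\log p/n}$.*

The bound in (a) does not vanish as $\lambda$ decreases, which is why small penalties are covered. The search itself is Valiant's algorithm [25] with Charikar's sign embedding [8]. Let $\mathrm{MM}(m,N)$ be the cost of multiplying an $m\times N$ matrix by an $N\times m$ matrix.

**Lemma 3.3 (cf. [25]).** *Let $0<2\rho_0\le\rho_1\le1$. Suppose that each of $p$ vectors $u_i$ satisfies $|\chi(u_i,Z_j)|>\rho_0$ for at most $\Lambda$ indices $j$. Let $r\ge4$ be an integer with $\rho_0^{-2r}\le p$, and put $N=\lceil\rho_0^{-2r}\log^2p\rceil$ and $g=\lfloor(\rho_1/\rho_0)^r/16\rfloor$. Then a randomized algorithm lists w.h.p. all pairs with $|\chi(u_i,Z_j)|\ge\rho_1$, at cost*

$$\lesssim\ pnN+\mathrm{MM}(\lceil p/g\rceil,N)+pn\Lambda g^2 .$$

### 3.3 Global convergence and total cost

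We count operations in exact real arithmetic, including comparisons, square roots, logarithms and random draws. The output is a list of nonzero entries.

**Theorem 3.4.** *For all $\kappa,R\ge1$ there are constants $C,c>0$ with the following property. Let Assumption 2.1 hold, with $\lambda\le1$ and $p$ sufficiently large. With probability at least $1-p^{-R}$, Algorithm 1 returns the exact minimizer of (1), and:*

1. *Each row takes at most $K^{93}=(\log p)^{O(1)}$ Newton steps. Each step solves a positive definite system of order at most $2n$.*
2. *If $n\le p^c$ and the queries are answered by Lemma 3.3, the total cost for all rows is at most*
$$p^{2-\beta}(\log p)^{O(1)},\qquad \beta=c\,\frac{\log(2+n\lambda^2/\log p)}{\log n}.$$
3. *Along any sequence of problems with $n=p^{o(1)}$ and $\lambda=n^{-o(1)}$, in particular for fixed $\lambda$, the search parameters can be chosen so that the total cost is $O(p^{1.62})$.*

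*Remark 3.5.* If $\lambda\ge n^a\sqrt{\log p/n}$ for a fixed $a>0$, then $\beta\ge2ca$. For every admissible $\lambda$, the cost is $o(p^2)$ when $\log n=o(\log p/\log\log p)$. If $n$ is a power of $p$ and $\lambda=O(\sqrt{\log p/n})$, part 2 gives only $p^2(\log p)^{O(1)}$.

**Comparison to earlier work.** Unlike [17, Theorem 3.8], Theorem 3.4 assumes nothing about the solution, gives exact termination, and bounds both the iteration count and the total cost. In exchange, it concerns a modified algorithm and needs a sampling model.

Among recent semismooth Newton methods, Deng [13] proves global linear convergence for lasso problems, with finite termination under a rank condition. Ding, Feng and Li [14] treat degenerate polyhedral projections, and Alphonse et al. [2] give global nonasymptotic rates. The rates in these works are local or depend on constants of the instance. Dai et al. [11] obtain for a smoothing Newton method the interior point bound, which grows as the square root of the number of constraints. The probabilistic bounds for linear programs in [3, 30] are also polynomial in the dimension. The fast rates for continuation methods in [15, 29] require a sparse solution and restricted eigenvalue conditions. Applied row by row, any of these approaches costs at least $p^2$.

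Subquadratic search for a given list of vectors is due to Valiant [25], with later improvements in [16] and an average-case version in [1]. What we add is the reduction of the exact estimator to polylogarithmically many such searches, with a separation that holds along the whole run. Peixoto [19] reconstructs networks in subquadratic time by a heuristic neighbor search, without a guarantee of this kind.

## 4 The role of the assumptions

The rank condition of [17] excludes all sufficiently small penalties.

**Proposition 4.1.** *Let $p>n$. For almost every $X$ and all sufficiently small $\lambda$, every row of the minimizer of (1) has at least $n+1$ nonzero entries. The corresponding columns of $X$ are therefore linearly dependent.*

Some hypothesis on the data also appears necessary for subquadratic cost.

**Proposition 4.2.** *Assume the randomized strong exponential time hypothesis, and let $a>0$. No word-RAM algorithm decides in time $O(p^{2-a})$, for all rational data with $n=O(\log^2p)$ and $\lambda=1/2$, whether (1) has a diagonal minimizer.*

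## 5 Conclusion

For Gaussian data, a semismooth Newton method computes the ACCORD estimator exactly in polylogarithmically many steps, also where the rank condition fails. When the sample size is small relative to the dimension, it does so in subquadratic time. These results are asymptotic. The powers of $\log p$ are large, the search uses fast matrix multiplication, and we make no claim of a practical speedup. Practical constants and non-Gaussian data remain open.

## References

[1] J. Alman, A. Andoni, H. Zhang. Faster algorithms for average-case orthogonal vectors and closest pair problems. *SOSA*, 2025.

[2] A. Alphonse, P. Dvurechensky, I. Papadopoulos, C. Sirotenko. LeAP-SSN: A semismooth Newton method with global convergence rates. arXiv:2508.16468.

[3] K. Anstreicher, J. Ji, F. Potra, Y. Ye. Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. *Math. Oper. Res.*, 24, 1999.

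[4] J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[5] S. Bubeck. Convex optimization: Algorithms and complexity. *Found. Trends Mach. Learn.*, 8, 2015.

[6] E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59, 2006.

[7] M. Celentano, A. Montanari, Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 51, 2023.

[8] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[9] D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM J. Comput.*, 11, 1982.

[10] D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*, 9, 1990.

[11] Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang. Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376.

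[12] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[13] K. Deng. A semismooth Newton method for the proximal point equation in composite convex optimization. arXiv:2612.44569.

[14] C. Ding, F. Feng, X. Li. Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551.

[15] Q. Fan, Y. Jiao, X. Lu. A primal dual active set algorithm with continuation for compressed sensing. *IEEE Trans. Signal Process.*, 62, 2014.

[16] M. Karppa, P. Kaski, J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. *ACM Trans. Algorithms*, 14, 2018.

[17] D. Kim, S. Lee, J.-H. Won. Partial correlation network estimation by semismooth Newton methods. arXiv:2612.48481.

[18] S. Lee, J. Bang, Y. Kim, H. Choi, S.-Y. Oh, J.-H. Won. Learning massive-scale partial correlation networks in clinical multi-omics studies with HP-ACCORD. *Ann. Appl. Stat.*, 2025.

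[19] T. Peixoto. Scalable network reconstruction in subquadratic time. arXiv:2401.01404.

[20] G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.*, 11, 2010.

[21] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1, 1976.

[22] M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 62, 2009.

[23] D. Spielman, S.-H. Teng. Smoothed analysis of interior-point algorithms: Termination. arXiv:cs/0301019.

[24] S. Szarek. Condition numbers of random matrices. *J. Complexity*, 7, 1991.

[25] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62, 2015.

[26] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

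[27] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 348, 2005.

[28] R. Williams. Faster all-pairs shortest paths via circuit complexity. *SIAM J. Comput.*, 47, 2018.

[29] L. Xiao, T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 23, 2013.

[30] Z. Xiong. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728.

# Appendix

We use four facts about an $N\times N'$ standard Gaussian matrix $G$. Here $c',C'$ are absolute constants.

- **(G1)** [12] If $N\ge N'$, all singular values lie within $\sqrt{N'}+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$.
- **(G2)** [24] If $N=N'$ and $j\le N/2$, the $j$th smallest singular value lies between $c'j/\sqrt N$ and $C'j/\sqrt N$, except with probability $C'e^{-c'j^2}$.
- **(G3)** [22] If $N\ge N'$, the smallest singular value exceeds $t(\sqrt N-\sqrt{N'-1})$, except with probability $(C't)^{N-N'+1}+e^{-c'N}$.
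- **(G4)** ([26, Theorem 11.1.5] and Gaussian concentration.) Let $f$ be positively homogeneous, subadditive and $1$-Lipschitz, and let $Q\succeq0$. Except with probability $e^{-t^2/2}$, every $\xi=Q^{1/2}\xi'$ with $\|\xi'\|\le1$ satisfies $|f(G\xi)-\mathbb Ef(G\xi)|\le C'\sqrt{\operatorname{tr}Q}+t\|Q\|^{1/2}$.

## A Proof of Proposition 2.2

### A.1 Norms

The objective is coercive when $Z_1\ne0$, so a solution exists. The bounds on $Z_j$ and $Z_J$ follow from (G1) and a union bound. Pairing (2) with $w^*$ gives

$$\nu\|u^*\|^2+\mu\|w^*_{-1}\|_1=1. \tag{7}$$

If $\nu=1$, then $\|u^*\|\le1$. Otherwise $\mu=n^{-1/2}$, so $\|Z_{-1}^Tu^*\|\le\sqrt{p/n}$. Then (G1) and $p\ge2n$ give $\|u^*\|\le C_0$.

By [20, Theorem 1], except with probability $C'e^{-c'n}$, all $v$ satisfy

$$\tfrac14\|\Sigma^{1/2}v\|\le\|Zv\|+9\sqrt{\kappa\log p/n}\,\|v\|_1.$$

By (7), $\|Zw^*\|\le1$ and $\|w^*\|_1\le\|w^*\|+\sqrt n$. Hence $\|w^*\|\lesssim1$. The lower bounds in (a) follow from $w_1^*Z_1^Tu^*=1$.

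### A.2 A change of measure

Let $\mathcal D$ be the set of pairs $(w,d)$ such that $d\in\partial h(w)$, $|z_j|\ne\mu$ for $j\ge2$, $\langle w,d\rangle<0$, and the numbers $w_1$, $\|w\|$ and $U=(-\langle w,d\rangle/\nu)^{1/2}$ lie in $[1/L,L]$. At the solution, $U=\|u^*\|$.

For such a pair let $A=\operatorname{supp}w_{-1}$, $s=|A|$, $B=\{1\}\cup A$, and

$$\varrho=\|\Sigma^{1/2}w\|,\qquad \zeta(w,d)=U/\varrho,\qquad \tau(w,d)=U/\sqrt n.$$

We use two auxiliary laws.

- $\mathbb Q_{\zeta,\tau}$ is the law of the unique pair with $d\in\partial h(w)$ and $\zeta\Sigma w+d=\tau g$, where $g\sim N(0,\Sigma)$. This is the analogue for (2) of the fixed-design model in [7].
- $\mathbb P_{w,d}$ is the law of the matrix $Z$ with first row $-d^T/U$ and remaining block $Y$. The $n-1$ rows of $Y$ are independent $N(0,\Sigma'/n)$ vectors, where $\Sigma'=\Sigma-\Sigma ww^T\Sigma/\varrho^2$.

Let $\mathcal D_{\zeta,\tau}$ consist of the pairs in $\mathcal D$ with $s\le n$ for which $\zeta(w,d)/\zeta$ and $\tau(w,d)/\tau$ lie in $[1/2,2]$. Put $\pi(k;t)=t^ke^{-t}/k!$.

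**Lemma A.1.** *The almost sure assertions of Proposition 2.2 hold. There is $C_1=C_1(R)$ such that, for large $p$, every event $\mathcal E$ determined by $(w^*,d^*,S)$ satisfies*

$$\mathbb P\big((w^*,d^*)\in\mathcal D,\ \mathcal E\big)\le p^{C_1}\sup_{\zeta,\tau}\int_{\mathcal D_{\zeta,\tau}}\pi\big(n-s;\,n\nu\zeta(w,d)\big)\,\mathbb P_{w,d}(\mathcal E)^{1/2}\,d\mathbb Q_{\zeta,\tau}.$$

*Proof.* The graph of $\partial h$ is a finite union of smooth strata. Those of dimension $p$ correspond to signed supports and have coordinates $(w_B,d_{B^c})$.

At a root of $Sw/\nu+d=0$ we have $Zw\ne0$, because $d_1\ne0$. The map $Z\mapsto Z^TZw$ is a submersion there, as one sees by differentiating in the directions $Z$ and $Zwv^T$ with $v\perp w$. Thus the pairs consisting of $Z$ and a root in a given stratum form a manifold. For a lower-dimensional stratum this manifold has dimension less than $np$, so almost surely no margin vanishes. For the other strata, Sard's theorem shows that almost surely the Jacobian

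$$\mathcal J=\det(S_{BB}/\nu+e_1e_1^T/w_1^2)=\nu^{-s-1}\det S_{BB}+\nu^{-s}w_1^{-2}\det S_{AA}$$

is nonzero at every root. Hence $s\le n$ and the roots are isolated. By convexity there is only one.

The coarea formula on these manifolds gives the Kac–Rice formula (cf. [4, Chapter 6]). The probability in the lemma equals

$$\int_{\mathcal D}\varphi(w,d)\,\mathbb E[\mathcal J1_{\mathcal E}\mid Sw=-\nu d],$$

where $\varphi$ is the density of $Sw/\nu$ at $-d$. The integral is taken in the coordinates above and summed over the strata.

Fix $(w,d)$ and abbreviate $\zeta=\zeta(w,d)$, $\tau=\tau(w,d)$ and $\theta=\nu\zeta$. Rotate the rows of $Z$ so that $Zw$ points along $e_1$. The conditioning then fixes the first row and leaves the others Gaussian subject to $Yw=0$. The conditional law of $S$ is therefore the one induced by $\mathbb P_{w,d}$.

Put $a=\Sigma^{1/2}w$ and $b=\Sigma^{-1/2}d$. The component of $\Sigma^{-1/2}Sw/\nu$ along $a$ is $\varrho\chi_n^2/(n\nu)$. Given this component, the orthogonal part is an isotropic Gaussian with variance $\|Zw\|^2/(n\nu^2)$. At the point $-b$, we have $\chi_n^2=n\theta^2$ and this variance equals $\tau^2$. Let $\varphi_0$ be the density of $N(0,\tau^2\Sigma)$ at $\zeta\Sigma w+d$. Using $\|\zeta a+b\|^2/\tau^2=n-2n\theta+\|b\|^2/\tau^2$ and Stirling's inequality, we find

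$$\frac{\varphi}{\varphi_0}=\sqrt{\frac{2\pi}n}\,\frac{(n/2)^{n/2}e^{n/2}}{\Gamma(n/2)}\,\theta^{n-1}e^{-n\theta}\le\theta^{n-1}e^{n-n\theta}. \tag{8}$$

Next expand both determinants in $\mathcal J$ by the Cauchy–Binet formula. Write $(n)_k=n!/(n-k)!$. For a set $T$ of $k$ columns,

$$\mathbb E_{w,d}\det S_{TT}=\frac{(n-1)_k}{n^k}\det\Sigma'_{TT}+\frac{(n-1)_{k-1}}{n^{k-1}}\,\frac{d_T^T\operatorname{adj}(\Sigma'_{TT})d_T}{U^2}.$$

We have $\det\Sigma'_{BB}=0$ and $\Sigma'\preceq\Sigma$, and the determinant and adjugate are monotone on positive semidefinite matrices. So for $T=A$ and $T=B$, the mean is at most $p^{O(1)}(n)_sn^{-s}\det\Sigma_{TT}$.

Each squared minor is a constant multiple of a product of independent variables $\chi_1^2,\dots,\chi_i^2$ with $i\le n$. Its $L^2$ norm is therefore at most $n+2$ times its mean. By Minkowski's inequality and $\theta\ge p^{-O(R)}$,

$$(\mathbb E_{w,d}\mathcal J^2)^{1/2}\le p^{O(R)}(n)_s(n\theta)^{-s}\det(\zeta\Sigma_{BB}+e_1e_1^T/w_1^2). \tag{9}$$

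The last determinant times $\varphi_0$ is the density of $\mathbb Q_{\zeta,\tau}$. By (8), (9) and the Cauchy–Schwarz inequality, the Kac–Rice integrand is at most this density times $p^{O(R)}\pi(n-s;n\theta)$.

On $\mathcal D$ we have $\zeta\approx1$ and $\tau\approx n^{-1/2}$. In that range the log density has derivatives of size $p^{O(1)}$ in the two parameters. Rounding the parameters to a grid of $p^{O(1)}$ points thus costs at most a factor $2$. Summing over the grid proves the lemma. ∎

Since $C_1$ does not depend on $R'$, statements that hold w.h.p. under the auxiliary laws, uniformly in their parameters, also hold w.h.p. for the solution. Part (b) follows at once, because $\pi(k;t)$ is smaller than any fixed power of $1/p$ unless $k\lesssim t+1$ and $t\lesssim k+1$.

### A.3 Margins

Work under $\mathbb Q=\mathbb Q_{\zeta,\tau}$ with $\zeta\approx1$ and $\tau\approx n^{-1/2}$. Put $\ell=\log p$ and $\Theta=\Sigma^{-1}$. Use the coordinates $w_1$ and $\xi_j=(\zeta w_j+d_j)/\tau$ for $j\ge2$. The threshold is then $\mu'=\mu/\tau\gtrsim1$, and $\big||\xi_j|-\mu'\big|\approx\sqrt n\,m_j$. The density is proportional to

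$$e^{-g^T\Theta g/2}\det\big(\Sigma_{BB}+e_1e_1^T/(\zeta w_1^2)\big),\qquad g=(\zeta\Sigma w+d)/\tau.$$

Adding an index to $B$ multiplies the determinant by a Schur complement in $[1/\kappa,\kappa]$. A change $\Delta\xi$ increases $g^T\Theta g/2$ by at most

$$\zeta g^T\Delta w/\tau+(\Theta g)^T\Delta d/\tau+C_0\|\Delta\xi\|^2. \tag{10}$$

The event $\mathcal G=\{\|g\|_\infty\le\ell,\ \|\Theta g\|_\infty\le\ell\}$ holds w.h.p. In both comparisons below, we fix $w_1$, $\xi_{J^c}$ and the signs of $\xi_J$, and integrate over $|\xi_J|$.

*Part (c).* Let $a\le1/\ell$ and $|J|=k\le n$. Let $F_J$ be the event that $\mathcal G$ holds, $s\le n$, and $\big||\xi_j|-\mu'\big|\le a$ on $J$. Let $F'_J$ be the event that all of $J$, and at most $n$ other indices, are active.

Starting in $F_J$, move each $|\xi_j|$ with $j\in J$ anywhere in $(\mu',\mu'+1/\ell)$. By (10), the density falls by at most a factor $C_0^k$. Comparing volumes gives $\mathbb Q(F_J)\le(C_0a\ell)^k\mathbb Q(F'_J)$. A point lies in at most $\binom{n+k}k$ of the events $F'_J$. Hence

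$$\mathbb Q\Big(\bigcup_JF_J\Big)\le(C_0na\ell/k)^k.$$

For the first claim, take $k=\lceil eC_0na\ell+\ell^2\rceil$ and a union bound over dyadic $a\in[1/n,1/L]$. For the second, take $k=1$ and $a$ a large negative power of $p$.

*Part (d).* Let $a\le\min\{1/\ell,\mu'\}$ and $k\le n/8$. Let $W$ be either $(\mu',\mu'+a)$ or $(\mu'-a,\mu')$. Let $F$ be the part of $\mathcal G\cap\mathcal D_{\zeta,\tau}$ where $s\ge n/2$ and fewer than $k$ indices have $|\xi_j|\in W$.

On $F$ we have $\zeta^2w^T\Sigma w\le16n\tau^2$. So, for some $C_2=C_2(\kappa)$, at least $n/4$ active indices satisfy

$$|\xi_j|\notin W,\qquad \zeta|w_j|\le C_2\tau,\qquad \zeta|(\Sigma w)_j|\le C_2\tau.$$

Call these indices movable. For $|J|=k$, let $F_J\subseteq F$ be the event that all of $J$ is movable. Let $F'_J$ be the event that all of $J$, and fewer than $k$ other indices, have $|\xi_j|\in W$.

Starting in $F_J$, move each $|\xi_j|$ with $j\in J$ anywhere in $W$. Each $w_j$ moves toward zero by at most $C_2\tau/\zeta$, and $\operatorname{sign}(w_j)g_j\ge\mu'-C_2\ge-C_2$. Also $|\Delta d_j|\le\tau/\ell$. Thus (10) is at most $C_0k$, and $\mathbb Q(F_J)\le(C_0/a)^k\mathbb Q(F'_J)$. Summing over $J$ gives

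$$(n/4k)^k\,\mathbb Q(F)\le(C_0/a)^k\binom{2k}k.$$

For $\ell^2\le k\le n/L$, choose $a=16eC_0k/n$. Then $\mathbb Q(F)\le e^{-k}$. Smaller values of $k$ follow from the case $k=\lceil\ell^2\rceil$.

Lemma A.1 transfers (c) and (d) to the solution. ∎

## B Proof of Lemma 2.3

The statements are invariant under rotations of the rows of $Z$. By Lemma A.1, we may work under $\mathbb P_{w,d}$ for a fixed pair in $\mathcal D$ that satisfies Proposition 2.2(b). The sets $\mathcal A^*$, $N_A$ and $N_I$ are then deterministic. If $v_1=0$, then

$$v^T\Sigma'v=\min_\alpha\|\Sigma^{1/2}(v-\alpha w)\|^2\ge\|v\|^2w_1^2/(\kappa\|w\|^2).$$

So all eigenvalues of $\Sigma'_{-1,-1}$ are $\approx1$. For $T\subseteq\{2,\dots,p\}$, write $Y_T=G(\Sigma'_{TT})^{1/2}/\sqrt n$ with $G$ standard Gaussian. For fixed $k$, $J$ and $k'$, the estimates for (a)–(c) will fail with probability $O(pe^{-c'k\log^2p})$, which permits a union bound.

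### B.1 Parts (c) and (d)

For (c), put $T=\mathcal A^*\cup J$. By Proposition 2.2(b), $n-1-|T|$ is both $\gtrsim\nu n$ and at least $k\log^2p$. Apply (G3) with a small constant $t$.

For (d) with $s<n$, apply (G3) with $t=p^{-O(1)}$. If $s=n$, the same bound controls the smallest nonzero singular value of $Y_{\mathcal A^*}$. Its kernel is spanned by $(\Sigma'_{\mathcal A^*\mathcal A^*})^{-1/2}$ times a uniform unit vector. Since $\|d_{\mathcal A^*}\|\ge1$, the first row of $Z$ has inner product at least $p^{-O(1)}$ in absolute value with this vector, w.h.p. These two bounds give (d).

### B.2 Setup for parts (a) and (b)

In the rest of this appendix, $\varepsilon=\varepsilon_k$. If $\varepsilon\ge1/L$, part (a) follows from $\|Z_J\|^2\lesssim1+k/n$, and (b) is vacuous. So assume $\varepsilon<1/L$. Then $\mu=n^{-1/2}$.

Let $T$ be $\mathcal A^*\cup J$ or $\mathcal A^*\setminus J$, so that $\big||T|-(n-1)\big|\lesssim\varepsilon n$. Put $j_0=\lceil\varepsilon n\log^2p\rceil$. Make $G$ square by adding or deleting columns. This changes the eigenvalue counting functions by $\tilde O(\varepsilon n)$. Applying (G2) for $j\ge j_0$ gives

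$$\operatorname{tr}\Big(\varepsilon I+\frac{G^TG}{n\varepsilon}\Big)^{-1}\lesssim n+\sum_{j\ge j_0}\frac{\varepsilon n^2}{j^2}\lesssim n. \tag{11}$$

It also shows that the $j_0$ smallest eigenvalues of $G^TG/n$ are $\lesssim\varepsilon^2$.

For an index set $N$, let $f$ be either $\|\cdot\|$ or $\xi\mapsto\|(\sigma\xi)^-\|_1/\sqrt{|N|}$ on $\mathbb R^N$. Under a centered Gaussian law whose covariance has eigenvalues $\approx1$, both have mean $\approx\sqrt{|N|}$. We use (G1) and (G4) with $t=\sqrt k\log p$, so that $t/\sqrt\varepsilon\lesssim\sqrt n$.

### B.3 The inequalities for $v$

Let $T=\mathcal A^*\cup J$, let $N$ be $J$ or $N_A$, and put $P(v)^2=\varepsilon\|v\|^2+\|Zv\|^2/\varepsilon$.

By rotation invariance, the inverse matrix in (11) can be written as $OQO^T$, with $O$ Haar distributed and independent of $Q$. Here $\operatorname{tr}Q\lesssim n$ and $\|Q\|\le1/\varepsilon$. Put $\xi=O^T(\Sigma'_{TT})^{1/2}v_T$. Then $\xi^TQ^{-1}\xi\lesssim P(v)^2$. Moreover $v_N=MVO\xi$, where $V$ is deterministic with orthonormal rows and $M$ is deterministic with singular values $\approx1$.

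By polar decomposition, we can realize an $|N|\times|T|$ standard Gaussian matrix, independent of $Q$, as $G'=\sqrt{|T|}\,WVO$. By (G1), $\|W-I\|\lesssim\vartheta:=\sqrt{(|N|+k)/n}$. Applying (G4) to $G'$ and $f(M\,\cdot)$ gives, for all $v$,

$$f(v_N)=\alpha\|\xi\|+\tilde O\big(P(v)+\vartheta\|v_N\|\big),\qquad\alpha\approx\sqrt{|N|/n}. \tag{12}$$

For $f=\|\cdot\|$, the last term is absorbed when $L$ is large, so $\|v_N\|\lesssim\sqrt{|N|/n}\,\|v\|+P(v)$. With $N=J$, this is (a).

For (b), take $N=N_A$ and the second $f$, and insert the preceding bound in (12). The error terms $\sqrt\varepsilon\|v\|$ and $\vartheta\alpha\|v\|$ are absorbed because $L\varepsilon\le k'/n\le1/L$.

### B.4 The inequalities for $q$

Let $T=\mathcal A^*\setminus J$, let $N$ be $J$ or $N_I$, and put $P(q)^2=\varepsilon\|q\|^2+\|Z_T^Tq\|^2/\varepsilon$. Write $q=(q_1,q')$.

We first bound $q_1$. The span of the $j_0$ lowest eigenvectors of $G^TG$ is uniformly distributed, and $\|d_T\|\approx1$. The projection of $(\Sigma'_{TT})^{-1/2}d_T$ on this span therefore has norm $\gtrsim\sqrt\varepsilon$, except with probability $2e^{-c'j_0}$. Scale the projection to length $\varepsilon^{-1/2}$ and multiply it by $(\Sigma'_{TT})^{-1/2}$. This gives a vector $v$ with

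$$\langle v,d_T\rangle\gtrsim1,\qquad\|v\|\lesssim\varepsilon^{-1/2},\qquad\|Y_Tv\|\lesssim\sqrt\varepsilon.$$

From $\langle v,Z_T^Tq\rangle=-q_1\langle v,d_T\rangle/U+\langle Y_Tv,q'\rangle$ we obtain $|q_1|\lesssim P(q)$.

Gaussian regression gives $Y_N=Y_TM+\tilde Y$ with $\|M\|\lesssim1$. Here $\tilde Y$ is independent of $Y_T$, and the covariance of its rows has eigenvalues $\approx1/n$. Since $\|d_N\|,\|d_T\|\le1$, it follows that $Z_N^Tq=\tilde Y^Tq'+\tilde O(P(q))$.

The ellipsoid $\{P\le1\}$ has matrix $(\varepsilon I+Z_TZ_T^T/\varepsilon)^{-1}$, of norm at most $1/\varepsilon$. Its trace is $\lesssim n$, by (11), $Z_T^TZ_T\succeq Y_T^TY_T$ and $n-|T|\lesssim\varepsilon n$. Condition on $Y_T$ and apply (G4) to the projection of this ellipsoid on the $q'$ coordinates. This gives

$$f(Z_N^Tq)=\alpha\|q\|+\tilde O(P(q)),\qquad\alpha\approx\sqrt{|N|/n}.$$

Parts (a) and (b) follow as in B.3. ∎

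## C Proof of Proposition 2.4

Write $\Delta$ for a difference from the solution, and put $q=\Delta u$. Expanding (3) by coordinates gives

$$\frac{(\Delta w_1)^2}{w_1w_1^*}+\sum_{j\in\mathcal I^*}m_j|w_j|+\sum_{j\in\mathcal A^*}\big(m_j|\Delta d_j|+2\mu(\sigma w)_j^-\big)+\nu\|q\|^2\le\delta^3. \tag{13}$$

Hence $|\Delta w_1|\lesssim\delta^{3/2}$. Put $v=w-(w_1/w_1^*)w^*$. Then $v_1=0$ and $\|v-\Delta w\|\lesssim\delta^{3/2}$. Since $Z\Delta w=\nu q-r'$ and $Zw^*=\nu u^*$, we also have $\|Zv\|^2\lesssim\varepsilon\delta^3$.

Let $L_1$ be the value of $L$ in Lemma 2.3, and put $k=\lfloor\delta n/(4L_1^2)\rfloor\approx\delta n$. Every application of that lemma below has a parameter $\approx\varepsilon$.

*Step 1: block decomposition (cf. [6]).* Let $\xi$ equal $v$ on $\mathcal I^*$ and $-\Delta d$ on $\mathcal A^*$. Set aside the $k$ indices of smallest margin. By Proposition 2.2(c), all other margins are $\gtrsim\delta/\sqrt n$. By (13), the rest of $\xi$ has $\ell_1$ norm $\lesssim\delta^2\sqrt n$.

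Sort this rest by decreasing magnitude into blocks of size $k$. Let $J$ consist of the first block and the indices set aside, so $|J|\le2k$. Split each later block into its parts in $\mathcal I^*$ and $\mathcal A^*$. The resulting pieces $\xi^i$ satisfy

$$\sum_i\|\xi^i\|\lesssim\delta^2\sqrt{n/k}\lesssim\delta^{3/2}.$$

*Step 2: removing the pieces.* We use the following fact: if $\|M_1y\|\le a\|M_2y\|$ for all $y$, then $M_1^T=M_2^TE$ for some $E$ with $\|E\|\le a$.

For a piece in $\mathcal I^*$, the second inequality of Lemma 2.3(a) gives $Z\xi^i=\sqrt\varepsilon\,a+Z_{\mathcal A^*}b/\sqrt\varepsilon$ with $\|a\|,\|b\|\lesssim\|\xi^i\|$. Put $v^i=\xi^i-b/\sqrt\varepsilon$, where $b$ is extended by zero. Then

$$v^i_{\mathcal I^*}=\xi^i_{\mathcal I^*},\qquad\varepsilon\|v^i\|^2+\|Zv^i\|^2/\varepsilon\lesssim\|\xi^i\|^2 .$$

For a piece in $\mathcal A^*$, the first inequality gives in the same way a vector $q^i$ with

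$$\varepsilon\|q^i\|^2+\|(Z^Tq^i-\xi^i)_{\mathcal A^*}\|^2/\varepsilon\lesssim\|\xi^i\|^2 .$$

Let $N\subseteq\{2,\dots,p\}$ have at most $\delta n$ elements. Applying Lemma 2.3(a) to $N\cup\operatorname{supp}\xi^i$ gives

$$\|v^i_N\|\lesssim\|\xi^i\|,\qquad\|Z_N^Tq^i\|\lesssim\|\xi^i\|. \tag{14}$$

Put $\tilde v=v-\sum v^i$ and $\tilde q=q-\sum q^i$. Then $\tilde v$ is supported on $\mathcal A^*\cup J$. Since $Z^Tq=r-\Delta d$,

$$\|Z\tilde v\|^2+\|Z^T_{\mathcal A^*\setminus J}\tilde q\|^2\lesssim\varepsilon\delta^3,\qquad\varepsilon\big(\|v-\tilde v\|^2+\|q-\tilde q\|^2\big)\lesssim\delta^3. \tag{15}$$

*Step 3: conclusion.* If $\nu n\ge2L_1k$, then $\nu\approx\varepsilon$. In this case (13) bounds $\varepsilon\|q\|^2$, and Lemma 2.3(c) with (15) bounds $\varepsilon\|v\|^2$.

Otherwise $\varepsilon\approx\delta$ and $s\ge n/2$. Lemma 2.3(b) applies with $2k$ in place of $k$ and $k'=4L_1^2k\le\delta n$. By Proposition 2.2(d), the margins in $N_A\cup N_I$ sum to $\tilde O(\delta^2\sqrt n)$. Furthermore,

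$$\sigma_jv_j\ge-(w_1/w_1^*)m_j-(\sigma w)_j^-\ \ (j\in N_A),\qquad\sigma_jZ_j^Tq\ge-m_j-|r_j|\ \ (j\in N_I).$$

Together with (13), (14) and $\mu\ge n^{-1/2}$, this yields

$$\|(\sigma\tilde v)^-_{N_A}\|_1+\|(\sigma Z^T\tilde q)^-_{N_I}\|_1\lesssim\delta^2\sqrt n.$$

Lemma 2.3(b) now gives $\delta(\|\tilde v\|^2+\|\tilde q\|^2)\lesssim\delta^3$, and (15) completes the proof. ∎

## D Proofs of Theorem 2.5 and Propositions 2.6 and 3.1

We work on the event where the conclusions of Section 2.2 hold.

### D.1 Two estimates

Let $(v,q,e)$ be the difference of two triples that solve (4), and let $(v^c,q^c)$ be the difference of their centers. Put $E=\|(v,q)\|_\delta^2+\|(v^c,q^c)\|_\delta^2$ and $\bar J=J\cup\{1\}$. We claim that if $v$ vanishes on $\mathcal I^*\setminus J$ and $e$ vanishes on $\mathcal A^*\setminus J$, then

$$\|v_{\bar J}\|^2+\|e_{\bar J}\|^2\lesssim\big(1+|J|/(\delta n)\big)E. \tag{16}$$

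Indeed, (4) gives $\|Zv\|^2+\|Z^T_{\mathcal A^*\setminus J}q\|^2\lesssim\varepsilon E$ and $\|e+Z^Tq\|^2\lesssim E$. Apply Lemma 2.3(a), with $k=\max\{|J|,\lceil\delta n\rceil\}$, to $q$ and to $v-(v_1/w_1^*)w^*$. This bounds the coordinates in $J$. For the first coordinate, use $v_1^2\le E$ and

$$w_1^*Z_1^Tq=\nu\langle u^*,q\rangle-\langle w^*_{\mathcal A^*},Z_{\mathcal A^*}^Tq\rangle.$$

The second estimate counts indices. For $1\le H\lesssim K^{11.5}$,

$$\sum_{j\in J}m_j^2\le H^2(\delta+|J|/n)\delta^2\quad\Longrightarrow\quad|J|\lesssim H\delta n. \tag{17}$$

To see this, suppose $|J|\ge\delta n$. Then half of $J$ has $m_j\le2H\delta/\sqrt n$. Since $H\delta\lesssim K^{-1/2}$, Proposition 2.2(c) applies.

### D.2 Proof of Theorem 2.5

For any triple, let $y$ equal $d$ on $\mathcal A$ and $w$ elsewhere. Let $y'$ equal $w$ on $\mathcal A$ and $d$ elsewhere. Then (5) applies a coordinatewise nonexpansive map to $y^t+\gamma y'^t$.

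*Step 1: the starting point.* Let $W$ be the set of $j\ge2$ for which $z_j^c$ and $z_j^*$ lie in different members of the partition $(-\infty,-\mu)$, $[-\mu,\mu]$, $(\mu,\infty)$. On $W$ we have $m_j\le|z_j^c-z_j^*|$. By (17), $|W|\lesssim K\delta n$, so $|\mathcal A|\le2n$.

The vector $y^0-y^*$ is supported on $W\cup\{1\}$. On $W$ we have $|y_j^0-y_j^*|\le|z_j^c-z_j^*|$, because soft thresholding and projection are nonexpansive. Hence $\|y^0-y^*\|^2\lesssim K^3\delta^3$.

*Step 2: the regularized solution.* Let $(\hat w,\hat u,\hat d)$ solve (4) with $\hat d\in\partial h(\hat w)$. It exists and is unique, since eliminating $u$ gives the optimality condition of a strongly convex problem.

By (3), its gap is $\eta\langle\hat x-x^*,x^c-\hat x\rangle_\delta$, and this is nonnegative by monotonicity. Thus $\|\hat x-x^*\|_\delta^2+\|\hat x-x^c\|_\delta^2\le\delta^3$. It follows that $\mathrm{gap}\le\eta\delta^3$ and $\|r_{-1}\|^2+\|r'\|^2\le\eta^2\varepsilon\delta^3$. Apply Proposition 2.4 at scale $\delta/K$. Since $\|\cdot\|^2_\delta\le K\|\cdot\|^2_{\delta/K}$, we get

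$$\|\hat x-x^*\|_\delta^2\lesssim\delta^3/K^2. \tag{18}$$

Let $\hat J=\{j\in\mathcal A^*:\hat d_j\ne d_j^*\}\cup\{j\in\mathcal I^*:\hat w_j\ne0\}$. On this set $m_j\le|\hat z_j-z_j^*|$. The true solution solves (4) with center $x^*$, so (16) and (17) give $|\hat J|\lesssim\delta n$. Applying (16) to $J\cup\hat J$ then shows, for every $J$,

$$\|(\hat w-w^*)_{\bar J}\|^2+\|(\hat d-d^*)_{\bar J}\|^2\lesssim(\delta+|J|/n)\delta^2. \tag{19}$$

The vector $\hat y-y^*$ is supported on $W\cup\hat J\cup\{1\}$. Hence $\|y^0-\hat y\|^2\lesssim K^3\delta^3$.

*Step 3: the iterates stay sparse.* Put $m=\lceil K^{12}\delta n\rceil$, $E_t=\|x^t-\hat x\|_\delta^2$, and $V_t=\{j\ge2:j\notin W,\ y_j^t\ne y_j^*\}$. We prove by induction that

$$|V_t|<m\qquad\text{and}\qquad\|y^t-\hat y\|\le\|y^0-\hat y\|.$$

Both hold for $t=0$. Assume them for $t$. Subtracting the two instances of (4) gives

$$-\langle y^t-\hat y,\,y'^t-\hat y'\rangle=\nu\|u^t-\hat u\|^2+\eta E_t\ge\eta E_t. \tag{20}$$

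For $J\supseteq W\cup\hat J\cup V_t$ with $|J|\le4m$, estimate (16) gives

$$\|(y^t-\hat y)_{\bar J}\|^2+\|(y'^t-\hat y')_{\bar J}\|^2\lesssim K^{12}E_t. \tag{21}$$

The vector $y^t-\hat y$ is supported on $\bar J$. So (20), (21) and the Cauchy–Schwarz inequality imply

$$E_t\lesssim K^{18}\|y^t-\hat y\|^2\lesssim K^{21}\delta^3. \tag{22}$$

Suppose that $V_{t+1}$ contains a set $V$ of size $m$. For $j\in V$, the update (5) has left the value $y_j^*$, which requires

$$\gamma m_j\le|y_j^t-y_j^*+\gamma(y_j'^t-y_j'^*)|.$$

Use (19), (21) and (22) with $J=W\cup\hat J\cup V_t\cup V$, together with the induction hypothesis. They give $\gamma^2\sum_Vm_j^2\lesssim K^3\delta^3$, so $\sum_Vm_j^2\lesssim K^{23}(m/n)\delta^2$. By (17), $m\lesssim K^{11.5}\delta n$, a contradiction. Hence $|V_{t+1}|<m$.

Now take $J=W\cup\hat J\cup V_t\cup V_{t+1}$. The point $\hat y$ is fixed by (5), and $y^{t+1}-\hat y$ is supported on $\bar J$. Nonexpansiveness, (20) and (21) give

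$$\|y^{t+1}-\hat y\|^2\le\|y^t-\hat y\|^2-2\gamma\eta E_t+\tilde O(\gamma^2K^{12}E_t)\le\|y^t-\hat y\|^2-\gamma\eta E_t. \tag{23}$$

This closes the induction. The support of $w^t$ lies in $\{1\}\cup\mathcal A\cup W\cup V_t$, which has size $O(n)$. By (18) and (22), $\|u^t-u^*\|\lesssim K^{10.5}\delta\le K^{-1.5}$, so $\|u^t\|\le2\|u^*\|$.

*Step 4: averaging.* Summing (23) shows that the mean of $E_t$ over $K^{34}$ steps is $\lesssim K^{-12}\delta^3$. By convexity and (18), the averaged triple satisfies $\|\bar x-x^*\|_\delta^2\lesssim\delta^3/K^2$.

By (21), $\|(\bar z-\hat z)_J\|^2\lesssim\delta^3$ whenever $|J|\le\lceil\delta n\rceil$. Split a general $J$ into sets of this size and use (19). This gives $\|(\bar z-z^*)_J\|^2\lesssim(\delta+|J|/n)\delta^2$. The average is therefore $(\delta/2)$-accurate. ∎

### D.3 Proof of Proposition 2.6

The argument follows the usual pattern for exact termination on random instances (cf. [23]). Accuracy with $|J|=1$ gives $|z_j-z_j^*|\le b$ for $j\ge2$. All indices outside $\mathcal B$ are thus classified correctly. Those in $\mathcal B$ have $m_j\le2b$, so $|\mathcal B|\lesssim K^4$. Since $\mathcal A'\subseteq\mathcal A^*$, the elimination is well defined.

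With $\alpha=w_1/w_1^*$, the reduced objective exceeds its value at $w^*$ by

$$\frac{\|Z(w-w^*)\|^2}{2\nu}+(\alpha-1-\log\alpha)+\sum_{j\in\mathcal B}(\mu|w_j|-d_j^*w_j). \tag{24}$$

All terms are nonnegative, and the last sum is at least $\min_jm_j\,\|w_{\mathcal I^*}\|_1$.

In dimension $N$, after $t$ steps, the ellipsoid method has error at most $2e^{-t/(2N^2)}$ times the oscillation of the objective times the ratio of the outer and inner radii of the domain [5, Theorem 2.4]. Both factors are $p^{O(1)}$ here, and $N\le K^5$. So (24) is at most $p^{O(1)}e^{-K/2}$ at $\tilde w$.

By Proposition 2.2(c) and Lemma 2.3(d), $\|\tilde w-w^*\|\le p^{O(1)}e^{-K/4}$. The vector $\tilde w-S\tilde w/\nu$ is therefore closer to $z^*$ than the smallest margin, and the signed support is identified correctly. Thus $w^*$ solves (6).

After substitution, (6) is a polynomial equation of degree at most two in $w_1$. Its quadratic coefficient is a Schur complement of $S$, hence nonnegative, and its constant term is $-\nu$. It has only one positive root. ∎

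### D.4 Proof of Proposition 3.1

Let $(w',u',d')$ be the solution for $\lambda'$, with parameters $\mu'$ and $\nu'$. Both $1-\mu/\mu'$ and $|\nu-\nu'|$ are $O(K^{-58})$. Multiply $u'$ and $d'_{-1}$ by $\mu/\mu'$.

For the new parameters, the resulting triple satisfies $d\in\partial h(w)$, $r_{-1}=0$ and $|r_1|+\|r'\|\lesssim K^{-58}$. By (3) and Proposition 2.2(a), its gap is $\lesssim K^{-58}$. Proposition 2.4 with $\delta=K^{-19}$ gives

$$\|w'-w^*\|^2+\|u'-u^*\|^2\lesssim K^{-38}.$$

Consequently $\|(z'-z^*)_J\|^2\lesssim(1+|J|/n)K^{-38}$ for all $J$. Both conditions of $K^{-12}$-accuracy follow. ∎

## E Proofs of Lemmas 3.2 and 3.3 and Theorem 3.4

### E.1 Proof of Lemma 3.2

The quantity $|\chi|$ lies between $2/\pi$ times the absolute cosine and the absolute cosine.

(a) For a fixed unit vector $u$, the vector $\sqrt n\,Z_{-1}^Tu$ is the sum of $N(0,I/\kappa)$ and an independent Gaussian vector. Condition on the latter. Each coordinate then exceeds $\frac12\sqrt{\log p/\kappa}$ in absolute value with probability at least $p^{-1/2}$, independently of the others. So some coordinate does, except with probability $e^{-\sqrt p/2}$.

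Take a union bound over a $(1/n)$-net of the sphere, of size at most $(3n)^n$, and use $\|Z_j\|\le2\sqrt\kappa$. This gives, w.h.p.,

$$\|Z_{-1}^Tu\|_\infty\ge\tfrac14\sqrt{\log p/(\kappa n)}\,\|u\|\qquad\text{for all }u.$$

Since $\|Z_{-1}^Tu^*\|_\infty\le\mu$, we get $\mu/\|u^*\|\ge\frac14\sqrt{\log p/(\kappa n)}$. By (7), also $\mu/\|u^*\|\ge\mu\sqrt\nu=\lambda$. The absolute cosine in (a) is at least $\mu/(8\sqrt\kappa\|u^*\|)$, which proves the claim.

(b) Suppose that $k>n$ indices $j\ge2$ exceed the level. Proposition 2.2(a) gives

$$\frac{ka^2\log p}{4\kappa n}\le C_0\,\frac kn\log\frac{e^2p}k.$$

Hence $k\le e^2p^{1-a^2/(4\kappa C_0)}$. ∎

### E.2 Proof of Lemma 3.3

A random feature of a vector is the product of the signs of its inner products with $r$ independent standard Gaussian vectors. Draw $N$ independent features. Let $k_{ij}$ be the average over them of the product of the features of $u_i$ and $Z_j$. Its mean is $\chi(u_i,Z_j)^r$. By Hoeffding's inequality, w.h.p. every $k_{ij}$ is within $\rho_0^r$ of its mean. Thus $|k_{ij}|\ge\rho_1^r/2$ for the wanted pairs, and $|k_{ij}|\le2\rho_0^r$ when $|\chi|\le\rho_0$.

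Split both lists into groups of size at most $g$, and draw independent signs $\epsilon_i,\epsilon'_j$. Add the signed feature vectors within each group. One matrix product then gives $\sum\epsilon_i\epsilon'_jk_{ij}$ for every pair of groups. Test whether this sum has absolute value at least $\rho_1^r/2$.

- If the two groups contain a wanted pair $(i,j)$, the test succeeds with probability at least $1/4$. Indeed, with the other signs fixed, one of the four choices of $(\epsilon_i,\epsilon'_j)$ gives absolute value at least $|k_{ij}|$.
- If they contain no pair above $\rho_0$, the sum has variance at most $4g^2\rho_0^{2r}\le\rho_1^{2r}/64$. The test then succeeds with probability at most $1/16$.

Repeat with fresh signs $\lceil\log^2p\rceil$ times. Inspect directly every pair of groups that passes at least an eighth of the tests. With high probability this finds all wanted pairs and inspects at most $p\Lambda$ pairs of groups, at cost $O(g^2n)$ each. Computing the features costs $O(pnNr)$. ∎

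### E.3 Proof of Theorem 3.4

The penalties visited form a deterministic list of length $O(K^{58}\log p)$. Take a union bound over this list and over the $p$ rows. Proposition 3.1, Theorem 2.5 and Proposition 2.6 then show by induction that every row is solved exactly at every visited penalty. Each penalty needs $O(\log n)$ stages of $K^{34}$ steps. This proves part 1.

Apart from the queries, each row costs $K^{O(1)}n^3$. There are $K^{O(1)}$ batches of queries, and we use fresh randomness for each. Every query vector is a Newton iterate or belongs to an accurate triple, so it satisfies $\|u\|\le2\|u^*\|$ for its row and penalty. All visited penalties are at least $\lambda$. By Lemma 3.2(a), it is enough to run Lemma 3.3 with

$$\rho_1=c_0\max\{\lambda,\sqrt{\log p/n}\}.$$

*Part 2.* Take $\rho_0=(c_0/2)\sqrt{\log p/n}$. By Lemma 3.2(b), $\Lambda\le p^{1-c_2}$ for a constant $c_2\in(0,1/2]$. Put $c=c_2/40$, and let $r$ be the largest integer with $\rho_0^{-2r}\le p^{c_2/5}$. Since $\rho_0^{-2}\le n\le p^c$, we have $r\ge c_2\log p/(10\log n)\ge4$.

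Now $g^2\le p^{c_2/5}$ and $N\le(p/g)^{0.17}$. Coppersmith's algorithm [9] (see also [28]) gives $\mathrm{MM}(m,N)\lesssim m^2$ whenever $N\le m^{0.17}$. The quantities $pnN$, $pn\Lambda g^2$ and $pn^3$ are also $\lesssim p^2/g^2$. Finally,

$$g^2\ge2^{-10}(\rho_1/\rho_0)^{2r}\ge2^{-10}(2+n\lambda^2/\log p)^r\ge2^{-10}p^\beta.$$

*Part 3.* Take $\rho_0=\sqrt{\log p/(c_1n)}$, so that $\Lambda\le n+9$ and $\rho_1=\rho_0^{o(1)}$. Let $r$ be the largest integer with $\rho_0^{-2r}\le p^{0.618}$. Since $n=p^{o(1)}$, both $N$ and $g^2$ equal $p^{0.618+o(1)}$.

Two $N\times N$ matrices can be multiplied in $O(N^{2.38})$ operations [10]. Splitting into square blocks gives

$$\mathrm{MM}(\lceil p/g\rceil,N)=O\big((p/(gN))^2N^{2.38}\big)\le p^{1.617+o(1)}.$$

All other costs are at most $p^{1.618+o(1)}$. ∎

## F Proofs of Propositions 4.1 and 4.2

### F.1 Proof of Proposition 4.1

For almost every $X$, any $n$ columns are linearly independent. Fix such an $X$ and let $\lambda\to0$. Eventually $\|Z_{-1}^Tu^*\|_\infty\le n^{-1/2}$, so $u^*$ stays bounded. Hence $w_1^*=1/(Z_1^Tu^*)$ stays away from zero, while $Zw^*=\nu u^*\to0$. Vectors with at most $n$ nonzero entries satisfy $\|Zw\|\ge c(X)\|w\|$ for some $c(X)>0$. So $w^*$ eventually has more than $n$ nonzero entries. ∎

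### F.2 Proof of Proposition 4.2

By the KKT condition, (1) with $\lambda=1/2$ has a diagonal minimizer exactly when

$$|\langle Z_i,Z_j\rangle|\le\|Z_i\|/2\qquad\text{for all }i\ne j. \tag{25}$$

Consider two lists of $p/2$ vectors in $\{0,1\}^k$, with $k=\lceil\log^2p\rceil$. Under the hypothesis, no $O(p^{2-a})$ algorithm decides whether some $v$ in the first list is orthogonal to some $v'$ in the second [27].

Put $t=1/(10k)$. Choose a rational $\alpha$ with $O(\log k)$ bits within $t^2/4$ of $(\sqrt{1+t^2k}+t^2)/2$. For the first list, choose unit vectors $c_v$ in dimension $O(\log p)$ whose pairwise inner products are at most $1/10$ in absolute value. Normalized random sign vectors suffice. Define the columns

$$Z_v=(\alpha,\,-tv,\,0,\,c_v),\qquad Z_{v'}=\tfrac14\big(1,\,tv',\,t(\mathbf 1-v'),\,0\big).$$

Then

$$\frac{\langle Z_{v'},Z_v\rangle}{\|Z_{v'}\|}=\frac{\alpha-t^2\langle v,v'\rangle}{\sqrt{1+t^2k}}.$$

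This ratio is positive, and it exceeds $1/2$ exactly when $\langle v,v'\rangle=0$. Every other instance of (25) holds. Indeed, $\|Z_v\|\ge1$, the inner product of $Z_v$ with any other column is below $1/2$ in absolute value, and $\|Z_{v'}\|<1/2$.

Thus (25) fails exactly when an orthogonal pair exists. Taking the dimension of the $c_v$ to be a perfect square, and padding $n$ to a perfect square, makes $X=\sqrt n\,Z$ rational. ∎
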